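# The Non-Expansive Fuzzy μ-Calculus Has Interpolation Exactly When Its Shifts Have Bounded Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-expansive fuzzy modal logic adds constant shifts to the Zadeh connectives. It is known to have uniform interpolation, with a bound on the syntactic size of interpolants that does not depend on the values of the shifts. We show that in the presence of fixpoints, these values govern both the existence and the size of interpolants. Consider the fuzzy μ-calculus with all truth constants and with shifts from a given set $S$. We prove that it has uniform interpolation iff it has Craig interpolation iff every finite subset of $S$ has orbits of bounded size in the unit interval. Thus, interpolation holds for the rational shifts and is lost when any irrational shift is added to them. For two shifts $\alpha,\beta$, it holds iff $\alpha/\beta$ is rational or $\alpha+\beta>1$. With all real shifts, even approximate interpolation fails, and further monotone non-expansive connectives do not restore it. With rational shifts, there are implications of fixed syntactic size whose interpolants grow exponentially in the bit length of a single constant.

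## 1 Introduction

*Non-expansive fuzzy modal logic* [6, 16] combines the modalities of fuzzy Kripke models with minimum, maximum, fuzzy negation and *shifts*, i.e. truncated addition and subtraction of constants. Shifts describe gains and losses along transitions while keeping evaluation non-expansive for behavioural distance. Gebhart, Schröder and Wild [7] have recently shown that the logic has *uniform interpolation*: every formula has a strongest consequence that omits a given atom. This entails *Craig interpolation*. Their theorem allows arbitrary real constants, and rationality enters only when formulae are to be encoded in binary.

Accumulating gains and losses along paths of unbounded length requires fixpoints. The two-valued μ-calculus has uniform interpolation [3], so one might expect the same of the *non-expansive fuzzy μ-calculus*. However, a fixpoint can apply its shifts arbitrarily often, which brings their arithmetic into play. We therefore ask which sets of shifts admit interpolation.

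We answer this question completely, assuming throughout that all truth constants are available. The *orbit* of a point of $(0,1]$ under a finite set of shifts consists of the points obtained by adding and subtracting these shifts without leaving $(0,1]$. Our main result (Theorem 7.5) states that uniform and Craig interpolation are both equivalent to the requirement that every finite set of available shifts has orbits of bounded size. Hence the calculus with rational shifts has uniform interpolation, while the calculus with real shifts lacks Craig interpolation. The boundary is finer than rationality: the shifts $1/2,\,1/\sqrt2$ admit uniform interpolation, and the shifts $1/4,\,1/\sqrt2$ do not admit Craig interpolation.

Two quantitative results complete the picture. First, with shifts $1/2$ and $1/(2N)$, an implication of constant syntactic size can require interpolants of size $\Omega(N/\log N)$ (Theorem 7.6). Second, with real shifts there is a valid implication without shared atoms that has no interpolant even up to an error below $1/64$. This remains so when arbitrary monotone non-expansive connectives are added (Theorem 8.2).

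**Organization.** Section 2 introduces orbits, Section 3 the logic, and Section 4 its game semantics. We eliminate atoms at a fixed threshold in Section 5 and assemble uniform interpolants in Section 6. Sections 7 and 8 contain the negative results. Proofs omitted from the main text are given in the appendix.

**Related work.** The closest results are the uniform interpolation theorems of [7], for the fixpoint-free logic, and of D'Agostino and Hollenberg [3], for the two-valued μ-calculus. The latter has been extended to two-valued coalgebraic fixpoint logics [13]. Many-valued μ-calculi occur in model checking [1], and a μ-calculus with constant shifts has been used to characterize system metrics [4]. We know of no earlier interpolation results for such calculi.

Our positive proof adapts the simulation of alternating automata by non-deterministic ones [9] that underlies [3]. Its treatment of modalities is dual to the modal rule of [7], from which we also take the plan of first interpolating at single thresholds. The graphs defining our orbits come from the periodicity theorem of Fine and Wilf and its extensions [2, 5, 10]. The counting in Section 7 is a fooling set argument, as familiar from automata theory. Section 8 relies on a theorem of nonlinear Perron–Frobenius theory [14, 15]. Approximate interpolants are known to exist in continuous first-order logic [11].

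## 2 Preliminaries on Shifts and Orbits

We put $I=(0,1]$, $x\oplus y=\min(x+y,1)$ and $x\ominus y=\max(x-y,0)$, and write $\wedge,\vee$ for minimum and maximum. For a set $T$ of reals, $\pm T$ denotes $T\cup\{-t\mid t\in T\}$. Non-expansiveness always refers to the supremum norm.

**Definition 2.1.** For finite $T\subseteq(0,1)$, let $G(T)$ be the graph on $I$ in which two points are adjacent if their distance lies in $T$. Its connected components are the *$T$-orbits*. A set $S\subseteq(0,1)$ *has bounded orbits* if for each finite $T\subseteq S$, there is $m\in\mathbb N$ such that all $T$-orbits have at most $m$ elements.

The following criteria are real-valued forms of Fine–Wilf-type results. The algorithm in the last item is the one used for words with several periods [2, 10].

**Proposition 2.2.**

1. If all ratios of elements of $S$ are rational, then $S$ has bounded orbits. The converse holds if $\inf S=0$.
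2. A set $\{\alpha,\beta\}$ has bounded orbits iff $\alpha/\beta\in\mathbb Q$ or $\alpha+\beta>1$.
3. A finite set $S$ has bounded orbits iff the following algorithm terminates. Start with $(L,T)=(1,S)$. While $T\neq\emptyset$, let $a=\min T$, subtract $a$ from $L$ and from all other elements of $T$, and then discard the elements of $T$ that are at least $L$.

## 3 The Non-Expansive Fuzzy μ-Calculus

**Syntax.** For $S\subseteq(0,1)$, the formulae of $\mu\mathcal L(S)$ are given by

$$\phi,\psi::=c\mid p\mid\neg p\mid X\mid\phi\wedge\psi\mid\phi\vee\psi\mid\phi\oplus s\mid\phi\ominus s\mid\Diamond\phi\mid\Box\phi\mid\mu X.\phi\mid\nu X.\phi,$$

where $c\in[0,1]$, $s\in S$, $p$ is an atom and $X$ is a variable. For $S=(0,1)$, the closed fixpoint-free formulae are the negation normal forms of [7]. The *size* of a formula is the number of nodes of its syntax tree, and $\operatorname{Voc}(\phi)$ is its set of atoms.

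For $t\in\pm S$, we write $\sigma_t\phi$ for $\phi\oplus t$ if $t>0$, and for $\phi\ominus|t|$ if $t<0$. For a word $u=t_1\dots t_n$, we put $\sigma_u=\sigma_{t_1}\cdots\sigma_{t_n}$. The *word of a path* $\theta_0,\dots,\theta_n$ is $(\theta_0-\theta_1)\dots(\theta_{n-1}-\theta_n)$.

**Semantics.** A *model* consists of a set $W$ of worlds, a fuzzy relation $R\colon W\times W\to[0,1]$, and a function $W\to[0,1]$ for each atom. Given such functions for the free variables as well, a formula $\phi$ has a value $\phi(w)$ at each world. Propositional connectives act pointwise, with $(\neg p)(w)=1-p(w)$, and

$$(\Diamond\phi)(w)=\sup_v\,\bigl(R(w,v)\wedge\phi(v)\bigr),\qquad(\Box\phi)(w)=\inf_v\,\bigl((1-R(w,v))\vee\phi(v)\bigr).$$

The binders $\mu$ and $\nu$ denote least and greatest fixpoints in $[0,1]^W$. Dualizing a closed formula $\phi$ yields a formula $\neg\phi$ with value $1-\phi$. We write $\models\phi\le\psi$ if $\phi(w)\le\psi(w)$ at all worlds of all models.

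**Definition 3.1.** All formulae in this definition are closed.

1. An *interpolant* of $\models\phi\le\psi$ is a formula $\chi$ such that $\operatorname{Voc}(\chi)\subseteq\operatorname{Voc}(\phi)\cap\operatorname{Voc}(\psi)$, $\models\phi\le\chi$ and $\models\chi\le\psi$.
2. Let $P$ be a finite set of atoms. A *uniform interpolant* $\exists P.\phi$ is a formula with atoms in $\operatorname{Voc}(\phi)\setminus P$ such that $\models\phi\le\exists P.\phi$, and such that $\models\phi\le\psi$ implies $\models\exists P.\phi\le\psi$ for all $P$-free $\psi$.

The logic $\mu\mathcal L(S)$ has *Craig* or *uniform interpolation* if the respective interpolants always exist in $\mu\mathcal L(S)$. The second property implies the first: take $P=\operatorname{Voc}(\phi)\setminus\operatorname{Voc}(\psi)$.

A *$P$-cover* is a map $\pi\colon W'\to W$ between models such that

- $\pi$ preserves the values of atoms outside $P$;
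- $R'(x,y)\le R(\pi x,\pi y)$ for all $x,y\in W'$;
- for all $x\in W'$ and $v\in W$, some $y\in\pi^{-1}(v)$ has $R'(x,y)=R(\pi x,v)$.

**Lemma 3.2.** If $\pi$ is a $P$-cover and $\psi$ is closed and $P$-free, then $\psi(x)=\psi(\pi x)$.

## 4 Threshold Games

A fuzzy model induces a two-valued multimodal Kripke model on $W\times I$, in which we read formulae as follows.

- A literal or constant $\ell$ is a proposition, true at $(w,\theta)$ iff $\ell(w)\ge\theta$.
- $\Diamond$ is the diamond of the relation linking $(w,\theta)$ to $(v,\theta)$ when $R(w,v)\ge\theta$.
- $\Box$ is the box of the relation linking $(w,\theta)$ to $(v,\theta)$ when $R(w,v)>1-\theta$.
- $\sigma_t$ is the box (if $t>0$) or diamond (if $t<0$) of the relation linking $(w,\theta)$ to $(w,\theta-t)$ when $\theta-t\in I$.

We write $w,\theta\Vdash\phi$ for the resulting two-valued satisfaction relation.

**Lemma 4.1.** For closed $\phi$ and $\theta\in I$, we have $\ \phi(w)>\theta\ \Longrightarrow\ w,\theta\Vdash\phi\ \Longrightarrow\ \phi(w)\ge\theta$.

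This makes the standard theory of the μ-calculus available. A *parity formula* is a finite directed graph with an initial node and a priority in $\mathbb N$ for each node. Each node is labelled by a literal or constant (no successors), by $\wedge$ or $\vee$ (any number of successors), or by $\Diamond$, $\Box$ or $\sigma_t$ (one successor). In the last case, we write $q^+$ for the successor of $q$.

The evaluation game has positions $(w,q,\theta)$. Eve moves at $\vee$ and $\Diamond$, Adam moves at $\wedge$ and $\Box$, and a player who is stuck loses. At a literal or constant $\ell$, Eve wins iff $\ell(w)\ge\theta$. At $\sigma_t$, she wins if $\theta-t\le0$ and loses if $\theta-t>1$; otherwise play continues at $(w,q^+,\theta-t)$. She wins an infinite play iff the greatest priority seen infinitely often is even. The parity formula holds at $(w,\theta)$ iff she wins from its initial node.

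We use three standard facts [8, 12].

1. Closed formulae and parity formulae translate into each other, preserving two-valued satisfaction and introducing no new literals or modal operators.
2. In a parity game, Eve has a positional strategy that wins from all her winning positions.
3. Every ω-regular language is accepted by a deterministic parity automaton.

## 5 Elimination of Atoms at a Fixed Threshold

Fix a finite set $P$ of atoms and a parity formula $\phi$ with node set $Q$ and initial node $q_0$. Assume that its set $T$ of shifts has orbits of size at most $m$. Let $\Delta$ be the finite set of sums of at most $m$ elements of $\pm T$.

Fix also a threshold $A\in I$, and let $D\subseteq\Delta$ be such that $A+D$ is the $T$-orbit of $A$. We regard $D$ as a graph isomorphic to this orbit. An *obligation* is a pair $(q,d)\in Q\times D$. It asks for $q$ to hold at threshold $A+d$, and it inherits the label and priority of $q$.

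A *choice* $\gamma$ selects a successor of $q$ for each $\vee$-obligation $(q,d)$. Its *local graph* has the following edges:

- from a $\vee$-obligation $(q,d)$ to $(\gamma(q,d),d)$;
- from a $\wedge$-obligation $(q,d)$ to $(q',d)$, for each successor $q'$ of $q$;
- from a $\sigma_t$-obligation $(q,d)$ to $(q^+,d-t)$, provided that $A+d-t\in I$.

For a set $H$ of obligations, let $H^\gamma\supseteq H$ be the set reachable from $H$ in this graph.

**Definition 5.1.** A choice $\gamma$ is *admissible* for $H$ if the following hold within $H^\gamma$:

- **(a)** the greatest priority on each closed walk of positive length is even;
- **(b)** $A+d\le c$ if $(q,d)$ is labelled by a constant $c$, and $A+d-t\le1$ if it is labelled by $\sigma_t$;
- **(c)** $2A+d+d'\le1$ if $(q,d)$ and $(q',d')$ are labelled by $p$ and $\neg p$ with $p\in P$.

For a $\Diamond$- or $\Box$-obligation $o=(q,d)\in H^\gamma$, we collect the obligations that are passed on together with $o$:

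$$K_o=\begin{cases}\{o\}\cup\{\Box\text{-obligations }(q',d')\in H^\gamma\mid 2A+d+d'>1\}&\text{if $o$ has label }\Diamond,\\ \{\Box\text{-obligations }(q',d')\in H^\gamma\mid d'\ge d\}&\text{if $o$ has label }\Box.\end{cases}$$

Let $\rho_o$ be the set of triples $(o_1,n,(k^+,e))$ such that $o_1\in H$, $(k,e)\in K_o$, and some walk from $o_1$ to $(k,e)$ in the local graph has greatest priority $n$. Let $H_o$ be the set of third components of these triples. All three sets depend on $H$ and $\gamma$.

Consider the finite alphabet whose letters are sets of triples $(o,n,o')$, where $o,o'\in Q\times\Delta$ and $n$ is a priority of $\phi$. A *trace* through a word $\rho_0\rho_1\dots$ is an infinite sequence $o_0,n_0,o_1,n_1,\dots$ with $(o_i,n_i,o_{i+1})\in\rho_i$. The words having a trace with odd $\limsup n_i$ form an ω-regular language. Fix a deterministic parity automaton for its complement, with initial state $z_0$ and transition function $\delta$. This automaton does not depend on $A$.

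To move between thresholds, we put

$$\mathsf{go}_d\,\xi=\bigwedge_u\sigma_u\xi,$$

where $u$ ranges over the words of *all* simple paths from $0$ to $d$ in $D$. We define $\mathsf{back}_d$ likewise, using paths from $d$ to $0$.

The parity formula $\chi_A$ has a *main node* $\langle z,H\rangle$ for each automaton state $z$ and each set $H$ of obligations, defined by

$$\langle z,H\rangle=\bigvee_{\gamma}\Bigl(\bigwedge_{(q,d)}\mathsf{go}_d\,\ell_q\ \wedge\bigwedge_{o=(q,d)}\mathsf{go}_d\,\heartsuit_q\,\mathsf{back}_d\,\langle\delta(z,\rho_o),H_o\rangle\Bigr).$$

Here $\gamma$ ranges over the choices admissible for $H$. The first conjunction ranges over the obligations in $H^\gamma$ labelled by a $P$-free literal $\ell_q$, and the second over those labelled by $\heartsuit_q\in\{\Diamond,\Box\}$. A main node has the priority of $z$, and all other nodes have priority $0$. The initial node is $\langle z_0,\{(q_0,0)\}\rangle$.

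**Lemma 5.2.** If $w,A\Vdash\phi$, then $w,A\Vdash\chi_A$.

The converse holds up to covers, and it does so also at all *smaller* thresholds. This is what will allow us to combine the formulae $\chi_A$.

**Lemma 5.3.** Let $0<B\le A$ and $w,B\Vdash\chi_A$. Then there are a $P$-cover $\pi$ and a world $x$ such that $\pi x=w$ and $x,B\Vdash\phi$.

At threshold $B$, some paths in $D$ leave $I$ at its lower end, so the corresponding conjuncts of $\mathsf{go}_d$ become trivially true. Taking all paths ensures that every obligation that can still be reached is still checked.

## 6 Uniform Interpolation

**Theorem 6.1.** If $S$ has bounded orbits, then $\mu\mathcal L(S)$ has uniform interpolation. The interpolant $\exists P.\phi$ can be chosen to contain only literals and shifts from $\phi$, a shift being usable in both directions. Its constants are rational if all constants and shifts of $\phi$ are.

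*Proof.* The construction of $\chi_A$ depends on $A$ only through the finitely many conditions

$$0<A+d\le1,\qquad A+d\le c,\qquad A+d-t\le1,\qquad 2A+d+d'\le1,$$

where $d,d'\in\Delta$, $t\in\pm T$ and $c$ is a constant of $\phi$. So $I$ splits into finitely many intervals $J$, possibly singletons, on each of which $\chi_A$ is a fixed parity formula. Let $\chi_J$ be an equivalent closed formula, and put

$$\exists P.\phi=\bigvee_J(\chi_J\wedge\sup J).$$

The syntactic claims are clear.

Suppose that $\phi(w)>A$ with $A\in J$. Lemmas 4.1 and 5.2 give $\chi_J(w)\ge A$, and $\sup J\ge A$. Hence $\models\phi\le\exists P.\phi$.

Now let $\psi$ be $P$-free with $\models\phi\le\psi$, and suppose that $0<B<\chi_J(w)\wedge\sup J$. Pick $A\in J$ with $B\le A$. By Lemma 4.1, we have $w,B\Vdash\chi_A$. Take $\pi$ and $x$ as in Lemma 5.3. Lemmas 3.2 and 4.1 give

$$\psi(w)=\psi(x)\ge\phi(x)\ge B.$$

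Hence $\models\exists P.\phi\le\psi$. ∎

## 7 Failure of Craig Interpolation

A *chain* is a model with worlds $w_0,\dots,w_n$ in which $R(w_i,w_{i+1})=1$ and all other degrees are $0$. We identify a chain $C$ with its word of valuations, and write $\chi(C)$ for $\chi(w_0)$. On chains, a formula passes only a fixed number of reals from each world to its predecessor.

**Lemma 7.1.** Let $\chi$ be a closed formula of size $k$. There are vectors $x(C)\in[0,1]^k$, for chains $C$, and non-expansive maps $F_a\colon[0,1]^k\to[0,1]^k$, for valuations $a$, such that

$$\chi(C)=x_1(C)\qquad\text{and}\qquad x(aC)=F_a(x(C)).$$

Each component of $F_a(y)$ is the value, at $a$ and $y$, of a fixed formula without modalities or fixpoints. Except for this last claim, the lemma also holds if $\chi$ contains further monotone non-expansive connectives $[0,1]^n\to[0,1]$.

Our counterexample moves two thresholds along a chain, and asks whether atoms $q_1,q_2$ meet their respective thresholds *at the same world*. The premise marks such a world by an atom $p$. The conclusion says that however the worlds are coloured by an atom $r$, either $q_1$ meets its threshold at an $r$-world or $q_2$ meets its threshold at a $\neg r$-world. Some care is needed to make this valid in all fuzzy models using only the given shifts.

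Fix a finite set $T$ of shifts and $s\in T$ such that $s\le\frac12$ or $s=\min T$. Let $h$ be the least multiple of $s$ with $h\ge\frac12$, and put $g=h-s+\frac12$. Then $g,h\in[\frac12,1)$. Shifts by $h$ and $h-s$ are definable by iteration. Let $\Sigma$ be the set of words over $\pm T$ of length at most $2\lceil1/s\rceil+1$.

The shared atoms are $q_i$, $z_i$ and $e_{i,u}$, for $i\in\{1,2\}$ and $u\in\Sigma$. With $r_1=r$ and $r_2=\neg r$, put

$$\begin{aligned}
\tau_i(\xi)&=\textstyle\bigvee_{u\in\Sigma}\bigl(e_{i,u}\wedge\sigma_u(\xi\vee\tfrac12)\bigr),\\
\kappa_i^c(Y)&=\bigl((r_i\wedge(q_i\ominus c))\vee\Diamond(Y\ominus c)\bigr)\oplus c,\\
\phi_1&=\mu X.\,\tau_1\bigl((z_1\vee g)\wedge((p\wedge q_1)\vee\Diamond X)\bigr),\\
\phi_2&=\mu X.\,\tau_2\bigl((z_2\vee g)\wedge(\neg p\vee q_2)\wedge\Box X\bigr),\\
\psi_i&=\mu Y.\,\tau_i\bigl((z_i\vee\kappa_i^{h-s}(Y))\wedge\kappa_i^h(Y)\bigr).
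\end{aligned}$$

Finally, put $\phi_T=\phi_1\wedge\phi_2$ and $\psi_T=\psi_1\vee\psi_2$. We write $b_i=(z_i\vee\kappa_i^{h-s}(\psi_i))\wedge\kappa_i^h(\psi_i)$, so that $\psi_i$ and $\tau_i(b_i)$ have the same value.

**Lemma 7.2.** $\models\phi_T\le\psi_T$.

*Proof.* Suppose that $y=q_i(w)$ and $r_i(w)\ge\frac12$, or that $y=\psi_i(v)$ and $R(w,v)\ge\frac12$. Then $\kappa_i^c(\psi_i)\ge\min(\frac12+c,y)$ at $w$. Since $\frac12+h\ge1$, it follows that

$$b_i(w)\ge(z_i(w)\vee g)\wedge y.\tag{1}$$

Put $E=\{w\mid\phi_2(w)>\psi_2(w)\}$, and let $w\in E$. As $\tau_2(\xi)$ depends monotonically on $\xi\vee\frac12$, we have

$$(z_2\vee g)\wedge(\neg p\vee q_2)\wedge\Box\phi_2\ >\ b_2\vee\tfrac12\quad\text{at }w.\tag{2}$$

This has two consequences.

- If $p(w)\ge\frac12$, then $r(w)\ge\frac12$. Otherwise (1) applies with $i=2$ and $y=q_2(w)$, contradicting (2).
- If $R(w,v)\ge\frac12$, then $v\in E$. Otherwise $(\Box\phi_2)(w)\le\frac12\vee\psi_2(v)$, and (1) with $y=\psi_2(v)$ contradicts (2).

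Let $Z$ be equal to $\psi_1$ on $E$ and to $1$ elsewhere. The two consequences, together with (1) for $i=1$, give

$$(z_1\vee g)\wedge((p\wedge q_1)\vee\Diamond Z)\le b_1\vee\tfrac12\quad\text{on }E.$$

So $Z$ is a prefixpoint of the operator defining $\phi_1$, whence $\phi_1\le\psi_1$ on $E$. Outside $E$, we have $\phi_2\le\psi_2$. ∎

A *top point* is a non-isolated vertex $\theta>1-s$ of $G(T)$. Every top point satisfies

$$\theta>h\qquad\text{or}\qquad\tfrac12<\theta\le g.\tag{3}$$

Indeed, if $s\le\frac12$, then $\theta>\frac12$ and $g\ge h$. Otherwise $h=s=\min T$, so $\theta$ has no larger neighbour. It then has a smaller one, which gives $\theta>s$.

A *move* is a path in $G(T)$ between top points whose word lies in $\Sigma$. Moves may be empty.

**Lemma 7.3.** Let $A$ and $\theta_1<\dots<\theta_N$ be top points. Assume that each $\theta_j$ is reachable from $A$ in $n$ moves, and that the $\theta_j$ are all greater than $h$ or all at most $h$. Then there are words $L_1,\dots,L_N$ of $n$ valuations each, and chains $C_U$ for $U\subseteq\{1,\dots,N\}$, giving the shared atoms values in $\{0,1,\theta_1,\dots,\theta_N\}$, such that:

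1. if $j\in U$, then $\phi_T(L_jC_U)\ge A$ for some $\{0,1\}$-valued interpretation of $p$;
2. if $j\notin U$, then $\psi_T(L_jC_U)<A$ for some $\{0,1\}$-valued interpretation of $r$.

*Proof.* A valuation *encodes on track $i$* a move from $\theta$ to $\theta'$ with word $u$ if $e_{i,u}=1$, all other $e_{i,u'}$ are $0$, and $z_i$ is $1$ if $\theta'>h$ and $0$ otherwise. At such a world, $\tau_i(\xi)\ge\theta$ iff $\xi\ge\theta'$. Moreover, $z_i\vee g\ge\theta'$ by (3).

On a chain where $p$ and $r$ are $\{0,1\}$-valued, we have $\kappa_i^c=c\vee\kappa_i^0$. Since $h-s<\frac12<\theta'$, the choice of $z_i$ ensures that $b_i\ge\theta'$ iff $\kappa_i^0(\psi_i)\ge\theta'$. So at a world encoding the move on the relevant track:

- $\phi_1\ge\theta$ iff ($p=1$ and $q_1\ge\theta'$) or some successor has $\phi_1\ge\theta'$;
- $\phi_2\ge\theta$ iff ($p=0$ or $q_2\ge\theta'$) and every successor has $\phi_2\ge\theta'$;
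- $\psi_i\ge\theta$ iff ($r_i=1$ and $q_i\ge\theta'$) or some successor has $\psi_i\ge\theta'$.

Let $L_j$ encode moves from $A$ to $\theta_j$ on track 1, and from $A$ to $\theta_{N+1-j}$ on track 2, with $q_1=q_2=0$ throughout. Let $C_U$ have worlds $v_1,\dots,v_N$ that encode the empty move on both tracks. By the assumption on $h$, this encoding is the same for all of $\theta_1,\dots,\theta_N$. At $v_k$, put $(q_1,q_2)=(\theta_k,\theta_{N+1-k})$ if $k\in U$, and $(q_1,q_2)=(0,0)$ otherwise.

If $j\in U$, let $p$ be $1$ exactly at $v_j$. Then $\phi_1,\phi_2\ge A$ at the first world.

If $j\notin U$, let $r$ be $1$ exactly at $v_1,\dots,v_{j-1}$. We have $q_1(v_k)<\theta_j$ for $k<j$, and $q_2(v_k)<\theta_{N+1-j}$ for $k\ge j$. So $\psi_1,\psi_2<A$ at the first world. ∎

**Theorem 7.4.** Let $T$ be finite with orbits of unbounded size, and take $s=\min T$. Then $\models\phi_T\le\psi_T$ has no interpolant, even if the interpolant may use arbitrary real shifts.

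*Proof.* Given $N\ge1$, take an orbit with at least $2N\lceil1/s\rceil$ elements. Send each point $\theta$ of this orbit to the largest $\theta+js\le1$ with $j\in\mathbb N$. This map takes values in the top points of the orbit and is at most $\lceil1/s\rceil$-to-one. It sends adjacent points to points joined by a move. So there is a set of $2N$ top points that is connected under moves. Let $A$ be one of them, and choose $N$ of them on the same side of $h$. Lemma 7.3 then applies with $n=2N$.

Suppose that $\chi$ is an interpolant, with size $k$ and set of shifts $T'$. Then

$$\chi(L_jC_U)\ge A\iff j\in U.$$

By Lemma 7.1, $\chi(L_jC_U)=f_j(x(C_U))$, where $f_j(y)$ is built from the variables $y_i$, constants, $\wedge$, $\vee$ and shifts. The shifts come from $T'$ (see the proof of that lemma), and are nested at most $2Nm$ deep, where $m$ depends only on $\chi$.

Hence $f_j(y)\ge A$ is a Boolean combination of conditions $y_i\ge A+d$, where $d$ is a sum of at most $2Nm$ elements of $\pm T'$. There are at most $(4Nm+1)^{|T'|}$ such sums. The truth values of these conditions at $x(C_U)$ determine $U$, so

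$$2^N\le\bigl((4Nm+1)^{|T'|}+1\bigr)^k.$$

This fails for large $N$. ∎

Theorems 6.1 and 7.4 together give our main result.

**Theorem 7.5 (Classification).** For every $S\subseteq(0,1)$, the following are equivalent.

1. $\mu\mathcal L(S)$ has uniform interpolation.
2. $\mu\mathcal L(S)$ has Craig interpolation.
3. $S$ has bounded orbits.

By Proposition 2.2, a calculus containing all rational shifts has interpolation iff it contains no other shifts. Likewise, $\mu\mathcal L(\{\alpha,\beta\})$ has interpolation iff $\alpha/\beta\in\mathbb Q$ or $\alpha+\beta>1$.

Without fixpoints, an atom can be eliminated from $\phi$ within size $2^{O(|\phi|)}$, whatever the constants [7]. With fixpoints, no bound in terms of syntactic size exists, even for rational shifts.

**Theorem 7.6.** Let $N\ge2$, $T=\{\frac12,\frac1{2N}\}$ and $s=\frac12$. The sizes of $\phi_T$ and $\psi_T$ do not depend on $N$, but every interpolant of $\models\phi_T\le\psi_T$ has size at least $N/\log_2(2N+1)$.

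*Proof.* The set $\Sigma$ consists of the words of length at most $5$ over four letters, which gives the first claim.

Apply Lemma 7.3 with $A=1$, $\theta_j=\frac12+\frac j{2N}$ and $n=N$. By backward induction along the chains obtained, all values of $\psi_T$ on them are multiples of $\frac1{2N}$. So an interpolant $\chi$ has $\chi(L_jC_U)=1$ for $j\in U$, and $\chi(L_jC_U)\le1-\frac1{2N}$ for $j\notin U$.

The maps $F_a$ are non-expansive, so the $2^N$ vectors $x(C_U)\in[0,1]^k$ have pairwise distance at least $\frac1{2N}$. Thus $2^N\le(2N+1)^k$. ∎

## 8 Failure of Approximate Interpolation

Expressiveness results for the non-expansive base are often stated up to uniform approximation [16]. We show that approximation does not rescue interpolation for real shifts. The reason is that a valid implication can specify an irrational rotation, whereas formulae are asymptotically periodic on unlabelled chains. The latter rests on the following known result.

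**Theorem 8.1** (see [14, 15]). If $K\subseteq\mathbb R^k$ is compact and $F\colon K\to K$ is non-expansive for the supremum norm, then for each $x\in K$ there is $m\ge1$ such that $(F^{mn}(x))_n$ converges.

**Theorem 8.2.** In $\mu\mathcal L((0,1))$, there are closed formulae $\phi,\psi$ without shared atoms such that $\models\phi\le\psi$ and the following holds. If a closed atom-free formula $\chi$ satisfies $\phi-\varepsilon\le\chi\le\psi+\varepsilon$ on all chains, then $\varepsilon\ge\frac1{64}$. This remains true if $\chi$ may contain arbitrary monotone non-expansive connectives.

*Proof.* Put $\beta=\frac1{16}$ and $c=\frac78$, and fix an irrational $\alpha\in(0,\beta)$. Define

$$\begin{aligned}
\lambda_\pm(p,\xi)&=(\neg p\wedge\sigma_{\pm\alpha}\xi)\vee(p\wedge\sigma_{\pm(\alpha-\beta)}\xi),\\
\mathsf{Ex}&=\mu X.\,(\Box0\wedge c)\vee\lambda_+(p,\Diamond X),\\
\mathsf{All}_\pm(p,d)&=\mu X.\,(\Diamond1\vee d)\wedge\lambda_\pm(p,\Box X),\\
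\phi&=c\wedge\mathsf{Ex}\wedge\mathsf{All}_-(p,c),\\
\phi'&=c\wedge\mathsf{All}_+(r,c+\tfrac\beta2)\wedge\mathsf{All}_-(r,c-\tfrac\beta2),\\
\psi&=(\neg\phi')\oplus(2c-1-\tfrac\beta2).
\end{aligned}$$

*Validity.* We must show that $\phi+\phi'\le2c-\frac\beta2$ at every world $w_0$ of every model. This is clear if one summand is at most $\frac34$. Otherwise, let $\frac34<a<\phi(w_0)$ and $\frac34<b<\phi'(w_0)$. It suffices to show that $a+b\le2c-\frac\beta2$.

Let $\mathsf{Ex}^\iota$ denote the ordinal approximants of $\mathsf{Ex}$. Take the least $\iota$ for which there are a world $w$ and reals $x,y$ with $x-y\in\beta\mathbb Z$ such that, at $w$,

$$\mathsf{Ex}^\iota>a-x,\quad\mathsf{All}_-(p,c)>a+x,\quad\mathsf{All}_+(r,c+\tfrac\beta2)>b-y,\quad\mathsf{All}_-(r,c-\tfrac\beta2)>b+y.\tag{4}$$

Such an ordinal exists, as witnessed by $w_0$ and $x=y=0$. All four bounds in (4) are below $1$. Since $a,b>\frac34$, they are therefore all above $\frac12$. By minimality, $\iota$ is a successor ordinal.

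Suppose that $\lambda_+(p,\Diamond\mathsf{Ex}^{\iota-1})>a-x$ at $w$. At most one of $p,\neg p$ exceeds $\frac12$ at $w$, and the same holds for $r,\neg r$. So the first two formulae in (4) use the same disjunct of $\lambda_\pm$, and so do the last two. Hence there are $t,t'\in\{\alpha,\alpha-\beta\}$ such that, with $x'=x+t$ and $y'=y+t'$, we have at $w$

$$\Diamond\mathsf{Ex}^{\iota-1}>a-x',\quad\Box\mathsf{All}_-(p,c)>a+x',\quad\Box\mathsf{All}_\pm(r,c\pm\tfrac\beta2)>b\mp y'.$$

These four bounds are again below $1$, hence above $\frac12$. A witness $v$ for the diamond thus has $R(w,v)>\frac12$, so the three boxes apply to it. Then $v,x',y'$ satisfy (4) for $\iota-1$, contradicting minimality.

Therefore $\Box0\wedge c>a-x$ at $w$. This implies $\Diamond1<\frac12$ at $w$, and so (4) yields $a<c-|x|$ and $b<c-|y+\frac\beta2|$. Since $x-y\in\beta\mathbb Z$, we have $|x|+|y+\frac\beta2|\ge\frac\beta2$, as required.

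*Values on chains.* Write $\|x\|$ for the distance from $x$ to $\beta\mathbb Z$. Let $x_j,y_j\in(-\frac\beta2,\frac\beta2]$ be congruent modulo $\beta$ to $j\alpha$ and $j\alpha+\frac\beta2$, respectively. Consecutive terms of either sequence differ by $\alpha$ or $\alpha-\beta$.

Let $C_n$ be the chain with $n$ edges. At distance $j\ge1$ from its end, put $p=0$ if $x_j-x_{j-1}=\alpha$, and $p=1$ otherwise. Define $r$ in the same way from the $y_j$, and put $p=r=0$ at the end. By induction, at distance $j$ from the end we have

$$\mathsf{Ex}=c+x_j,\qquad\mathsf{All}_-(p,c)=c-x_j,\qquad\mathsf{All}_\pm(r,c\pm\tfrac\beta2)=c\pm y_j.$$

Since $|x_n|=\|n\alpha\|$ and $|y_n|=\frac\beta2-\|n\alpha\|$, we obtain

$$\phi(C_n)=\psi(C_n)=c-\|n\alpha\|.$$

*Periodicity.* It follows that $\chi(C_n)$ lies within $\varepsilon$ of $c-\|n\alpha\|$. As $\chi$ is atom-free, Lemma 7.1 shows that $\chi(C_n)$ is the first component of $F^n(x)$, for a single non-expansive map $F$ and a single vector $x$. By Theorem 8.1, $\chi(C_{mn})$ converges for some $m\ge1$. But $m\alpha/\beta$ is irrational, so $\|mn\alpha\|$ accumulates at both $0$ and $\frac\beta2$. Hence $\varepsilon\ge\frac\beta4=\frac1{64}$. ∎

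## 9 Conclusions

In the non-expansive fuzzy μ-calculus with all truth constants, Craig and uniform interpolation coincide, and they hold exactly when the shifts have bounded orbits. The choice between rational and real shifts, which only affects encodings in the interpolation theory of the fixpoint-free logic, thus decides whether interpolants exist.

We leave open the optimal size of interpolants for rational shifts, as a function of formula size and denominators together. We also do not know exactly which finite sets of shifts admit approximate interpolation. The first case to consider is that of two shifts with irrational ratio and sum $1$.

## Appendix: Omitted Proofs

### Details for Section 2

*Proof of Proposition 2.2.* If all ratios in a finite set $T$ are rational, then $T\subseteq\gamma\mathbb Z$ for some $\gamma>0$. Its orbits then have at most $\lceil1/\gamma\rceil$ elements.

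For item 2, let $\alpha/\beta$ be irrational. On $(0,\alpha+\beta]$, consider the irrational rotation sending $x$ to $x+\alpha$ if $x\le\beta$, and to $x-\beta$ otherwise. Its steps are exactly the pairs of points at distance $\alpha$ or $\beta$. If $\alpha+\beta\le1$, its infinite orbits are connected in $G(\{\alpha,\beta\})$. If $\alpha+\beta>1$, then $G(\{\alpha,\beta\})$ arises by deleting the arc $(1,\alpha+\beta]$. All orbits of the rotation visit this arc with uniformly bounded gaps, so the remaining components have bounded size.

For the converse in item 1, let $\alpha,\beta\in S$ have irrational ratio, and take $\gamma\in S$ with $\gamma\le1-\max(\alpha,\beta)$. One of $\gamma/\alpha$ and $\gamma/\beta$ is irrational, so item 2 applies.

For item 3, let $G(L,T)$ be the analogue of $G(T)$ on $(0,L]$, and let $m(L,T)$ be the supremum of the sizes of its components. Consider a step from $(L,T)$ to $(L',T')$. In $G(L,T)$, replace each edge $\{y,y+b\}$ with $b\ne a$ by $\{y,y+b-a\}$. This preserves components, since $\{y+b-a,y+b\}$ is an edge. The result consists of $G(L',T')$ and the points $x\in(L',L]$, each of which is isolated or adjacent only to $x-a$. Hence $m(L,T)\le2m(L',T')$.

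Conversely, a finite connected subset of $G(L',T')$ can be translated so that its maximum is $L'$, and then extended by $L$. Hence $m(L,T)\ge m(L',T')+1$. Since $m(L,\emptyset)=1$, the algorithm terminates iff $m(1,S)$ is finite. ∎

### Details for Sections 3 and 4

*Proof of Lemma 3.2.* The map $f\mapsto f\circ\pi$ from $[0,1]^W$ to $[0,1]^{W'}$ commutes with the propositional connectives, and with the modalities by the conditions on $R'$. It preserves all suprema and infima, so it also preserves the ordinal approximants of fixpoints. The claim follows by induction on formulae, with free variables allowed. ∎

*Proof of Lemma 4.1.* Consider the subsets of $W\times I$ that are downward closed in the second coordinate. They include the interpretations of literals and constants, and are closed under arbitrary unions and intersections. Taking suprema fibrewise, with $\sup\emptyset=0$, maps them to $[0,1]^W$, and turns unions and intersections into suprema and infima.

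Let $Z$ be such a set, with fibres $Z_v$. The fibres of $\Diamond Z$ and $\Box Z$ at $w$ are

$$\bigcup_v\bigl((0,R(w,v)]\cap Z_v\bigr)\qquad\text{and}\qquad\bigcap_v\bigl((0,1-R(w,v)]\cup Z_v\bigr).$$

The fibre of $\sigma_tZ$ is $I\cap(((-\infty,0]\cup Z_w)+t)$. All these sets are downward closed, and their suprema agree with the fuzzy semantics.

By induction on formulae, using ordinal approximants for fixpoints, the set $\{\theta\mid w,\theta\Vdash\phi\}$ is therefore downward closed with supremum $\phi(w)$. ∎

### Details for Section 5

*Proof of Lemma 5.2.* Fix a positional winning strategy $f$ for Eve in the game for $\phi$. In the game for $\chi_A$ started at threshold $A$, all thresholds stay in $A+D$, and main nodes are visited at threshold $A$. At a position $(u,\langle z,H\rangle,A)$, Eve maintains the invariant that $(u,q,A+d)$ is winning in the game for $\phi$, for all $(q,d)\in H$.

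She picks a choice $\gamma$ that agrees with $f$ at the winning positions over $u$. Walks from $H$ in the local graph are then partial plays following $f$. So all obligations in $H^\gamma$ are winning at $u$, and (a) and (b) hold. Condition (c) follows by adding $A+d\le p(u)$ and $A+d'\le1-p(u)$. Thus $\gamma$ is admissible, and Eve wins if Adam picks a literal conjunct.

Suppose that Adam picks the conjunct of a modal obligation $o=(q,d)$.

- If $o$ has label $\Diamond$, Eve moves to the world $v$ prescribed by $f$. Then $R(u,v)\ge A+d>1-A-d'$ for each $\Box$-obligation $(q',d')\in K_o$.
- If $o$ has label $\Box$, Adam's move $v$ satisfies $R(u,v)>1-A-d\ge1-A-d'$ for each $(q',d')\in K_o$.

In both cases, moving to $v$ is legal and consistent with $f$ for all obligations in $K_o$, so the invariant is preserved.

In an infinite play, each trace through the resulting word of letters $\rho_o$ unfolds into a play following $f$. The automaton therefore accepts this word, and Eve wins. ∎

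*Proof of Lemma 5.3.* Let $D'$ consist of those $d\in D$ that are joined to $0$ by a path in $D$ whose vertices $e$ all satisfy $B+e>0$. Since $B\le A$, these vertices satisfy $B+e\in I$. So for $d\in D'$, Adam can steer play through $\mathsf{go}_d$ from threshold $B$ to $B+d$, and through $\mathsf{back}_d$ from $B+d$ to $B$. Fix a positional winning strategy $f$ for Eve in the game for $\chi_A$.

*The cover.* We build a tree with a map $\pi$ to $W$. Some nodes $x$ carry a label $\langle z,H\rangle$ such that $(\pi x,\langle z,H\rangle,B)$ is winning for Eve. The root lies over $w$ and carries the initial node of $\chi_A$.

An unlabelled node $x$ has, for each $v\in W$, an unlabelled child over $v$ with edge degree $R(\pi x,v)$. At a node $x$ labelled $\langle z,H\rangle$, let $\gamma$ be the choice made by $f$. Then $x$ has two kinds of children.

1. Let $o=(q,d)\in H^\gamma$ be a $\Diamond$-obligation with $d\in D'$. When Adam steers to its modality, $f$ picks a world $v$ with $R(\pi x,v)\ge B+d$. We add a child over $v$ with edge degree exactly $B+d$, and label it $\langle\delta(z,\rho_o),H_o\rangle$.
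2. For each $v\in W$, we add a child over $v$ with edge degree $R(\pi x,v)$. Consider the $\Box$-obligations $(q,d)\in H^\gamma$ with $d\in D'$ and $R(\pi x,v)>1-B-d$. If there are any, take one, $o$, with least $d$, and label the child $\langle\delta(z,\rho_o),H_o\rangle$. Otherwise the child is unlabelled.

In both cases, Adam can reach the new label against $f$ at threshold $B$. So the new position is winning, and every infinite branch of labelled nodes yields a play following $f$. The word of letters $\rho_o$ along such a branch is therefore accepted.

All other edge degrees are $0$, and atoms outside $P$ are pulled back along $\pi$. For $p\in P$ and labelled $x$, let $p(x)$ be the greatest $B+d$ such that $d\in D'$ and some $(q,d)\in H^\gamma$ has label $p$. If there is none, or $x$ is unlabelled, put $p(x)=0$. Then $\pi$ is a $P$-cover.

*The strategy.* In the game for $\phi$, started at the root with threshold $B$, Eve follows at each node its choice $\gamma$. At diamonds, she moves to the corresponding child of the first kind. We show that every position has the form $(x,q,B+d)$, with $x$ labelled, $(q,d)\in H^\gamma$ and $d\in D'$, and that Eve loses no finite play. The cases $\wedge$, $\vee$ and $\Diamond$ are immediate.

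- At $\sigma_t$, condition (b) gives $B+d-t\le A+d-t\le1$. Either $B+d-t\le0$ and Eve wins, or $d-t\in D'$ and the step is an edge of the local graph.
- At a constant, Eve wins by (b).
- At a $P$-free literal, she wins because Adam can reach this literal against $f$, at world $\pi x$ and threshold $B+d$.
- At $p\in P$, she wins by the definition of $p(x)$.
- At $\neg p$ with $p\in P$, either $p(x)=0$, or $p(x)=B+d'$ where $2B+d+d'\le1$ by (c). In both cases $1-p(x)\ge B+d$.
- At $\Box$, Adam moves to a child whose edge degree exceeds $1-B-d$. If it is of the first kind, created for $o=(q_1,d_1)$, then $2A+d_1+d\ge2B+d_1+d>1$. If it is of the second kind, it was labelled using a $\Box$-obligation $o=(q_1,d_1)$ with $d_1\le d$. In both cases $(q,d)\in K_o$, and hence $(q^+,d)\in H_o$.

An infinite play that eventually stays at one node is won by Eve, by (a). Any other infinite play follows a labelled branch, and determines a trace through the accepted word of that branch. The greatest priority seen infinitely often is the $\limsup$ of this trace, and hence even. ∎

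### Details for Section 7

*Proof of Lemma 7.1.* Rename bound variables apart. The *canonical environment* on a model gives each bound variable the value of its binding subformula, proceeding from the outside in. Let $x(C)$ list the values of all subformulae at the first world of $C$ in this environment, beginning with $\chi$. For a subformula $\xi$, obtain $\xi^\circ$ by replacing each maximal subformula $\Diamond\zeta$ or $\Box\zeta$ with a fresh variable $y_\zeta$.

Let $w$ be the first world of $aC$, and let $\eta$ be an environment on $aC$ whose restriction to $C$ is canonical. We claim that the value of $\xi$ at $w$ under $\eta$ is the value of $\xi^\circ$ under $a$, $X\mapsto\eta(X)(w)$ and $y=x(C)$.

We use induction on $\xi$. Values at worlds of $C$ depend only on $C$ and the restriction of $\eta$, which settles the modal cases. Let $\xi=\mu X.\zeta$. Its value restricts on $C$ to the canonical value of $X$. By the induction hypothesis, the fixpoints with this restriction correspond, via their value at $w$, to the fixpoints of $X\mapsto\zeta^\circ$ in $[0,1]$. So $\xi(w)$ is the least of the latter. The case of $\nu$ is dual, and the remaining cases are trivial.

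Apply the claim to the canonical environment on $aC$, and repeatedly replace free fixpoint variables with the $(-)^\circ$-translations of their binding subformulae. This expresses each component of $x(aC)$ by a fixed modality-free formula, evaluated at $a$ and $y=x(C)$. These formulae define $F_a$.

Modality-free formulae are non-expansive in their variables. Only fixpoints need an argument. Let $f(X,y)$ be non-expansive and monotone in $X$, let $b$ be the least fixpoint of $f(-,y)$, and let $\|y-y'\|_\infty\le\varepsilon$. Then $\min(1,b+\varepsilon)$ is a prefixpoint of $f(-,y')$. By symmetry, the two least fixpoints differ by at most $\varepsilon$. Greatest fixpoints are dual. Everything up to here also applies with additional monotone non-expansive connectives.

It remains to remove fixpoints in the original language, which we do from the inside out. Let $f$ have no modalities or fixpoints. By induction on $f$, there are a finite set $E\subseteq\mathbb R$ and a number $m$ with the following property. For all values of the atoms and of the variables other than $X$, there is a set $Z$ of at most $m$ numbers such that

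$$f(x)\in(x+E)\cup Z\qquad\text{for all }x\in[0,1].$$

Each strict increase in the monotone sequence $f^n(0)$ thus either lands in $Z$ or has a length belonging to $E$. So the sequence is constant after a number $n_0$ of steps that depends only on the formula $f$. Hence $\mu X.f$ is equivalent to $f^{n_0}(0)$, which contains no new shifts. The case of $\nu X.f$ is dual. ∎
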